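# Pole–zero cancellations selected by cross-validated multi-ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Multi-ridge regression is meant to remove the superfluous coefficients of an overparameterized model. In an output-error model, overestimating both orders leaves a common factor of numerator and denominator undetermined. This paper finds which factor is selected when an instrumental-variable fit to $N$ samples is tuned on $Q$ random folds. For fixed $Q$, the factor stays random, and the model is unstable with probability bounded away from zero. If $Q\to\infty$ and $Q=o(N)$, the factor converges to the least-squares inverse of the true denominator, so the model is stable but generally not sparse. The transfer function is then estimated at rate $N^{-1/2}$ exactly when $Q=O(\sqrt N)$. Leave-one-out validation is inconsistent even with the correct orders. A differentiable correction of the criterion recovers the true parameters.

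*Keywords:* System identification, Multi-ridge regression, Instrumental variables, Cross-validation, Overparameterization.

## 1. INTRODUCTION

When the order of a system is unknown, it is common to fit a generous model and let regularization discard what is not needed. Multi-ridge regression does so with one quadratic penalty per coefficient, tuned on a validation criterion (Hoerl and Kennard (1970); Bengio (2000); Maroni et al. (2023)). Maroni et al. (2024) extend it to *Output Error* (OE) models by using *instrumental variables* (IV) in training and in validation. Their consistency result assumes that the validation loss has a unique minimizer.

Overestimating both orders destroys this uniqueness in the limit, because numerator and denominator can be multiplied by a common polynomial (Söderström and Stoica (1983)). This happens in the OE example of Maroni et al. (2024), where a second-order system is fitted with order ten. Penalizing only the null coefficients would still single out the true system. We ask whether cross-validation finds such penalties and, if not, *which common factor it selects*.

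Without the rank condition, unpenalized IV estimates have random limits (Phillips (1989)), while a slowly vanishing deterministic ridge penalty selects the minimum-norm solution (Babii and Florens (2017)). The closest results on data-driven tuning assume identifiability. Sengupta and Sowell (2019) treat one IV ridge penalty chosen on a hold-out sample, and leave multi-fold validation open. Komiyama and Shimao (2018) use cross-validation to compare identified moment models. Dæhlen et al. (2026) derive limit laws for tuned estimators when the validation loss is a sample average, whereas the IV loss is the squared norm of an average. Such a loss contains a variance term, which Han and Phillips (2006) showed can determine the limit of estimators with many moment conditions.

Here the variance term is weighted by the number of folds. We control its effect uniformly over all penalty vectors and obtain three regimes.

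- For fixed $Q$, every common factor is approached with positive probability, including the unstable ones (Proposition 1).
- For $1\ll Q\ll N$, the factor has a limit that depends only on the true denominator and the excess order (Proposition 2). For $Q=O(\sqrt N)$ and a limit without zero coefficients, its fluctuations are Gaussian of size $Q^{-1/2}$ (Proposition 4).
- For $Q\gg\sqrt N$, the error in the transfer function is at least of order $Q/N$ (Proposition 3).

Thus, apart from an explicit exceptional class of systems, no number of folds gives consistent parameters. Section 4 provides a remedy, and Section 5 applies the results to the example mentioned above.

## 2. PROBLEM SETTING

### 2.1 Data-generating system

Let $s$ denote the backward shift. A polynomial in $s$ is *stable* if it has no zero in $|s|\le1$. Norms and inner products of polynomials and power series are those of their coefficient vectors. The data obey

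$$A_o(s)y_o(k)=B_o(s)u(k),\qquad y(k)=y_o(k)+e(k), \tag{1}$$

where $A_o$ is stable, $A_o(0)=1$, $B_o(0)=0$, $B_o\ne0$, and $A_o,B_o$ are coprime.

The noise $e$ is i.i.d. with mean zero and variance $\sigma^2>0$. The input is the output of a stable rational filter driven by an i.i.d. sequence $\varepsilon$ with mean zero and unit variance, independent of $e$. Both sequences have moments of all orders. All filters operate in steady state.

### 2.2 Identification problem

Fix orders $n_a,n_b$, and let $n=n_a+n_b$ and

$$x(k)=[y(k-1),\dots,y(k-n_a),u(k-1),\dots,u(k-n_b)]'.$$

Define $x_o(k)$ in the same way from $y_o$. A vector $\theta\in\mathbb R^n$ represents $A_\theta=1-\sum_{j\le n_a}\theta_js^j$ and $B_\theta=\sum_{j\le n_b}\theta_{n_a+j}s^j$. We assume that the *excess order*

$$d=\min(n_a-\deg A_o,\ n_b-\deg B_o)$$

is nonnegative, and let $\theta_o$ represent $(A_o,B_o)$. With $w(k)=[y(k),-x'(k)]'$ and $\bar\theta=[1,\theta']'$, the residual is

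$$w'(k)\bar\theta=x_o'(k)(\theta_o-\theta)+A_\theta(s) e(k). \tag{2}$$

The models with the true transfer function form the affine space

$$\mathcal C=\{\theta:(A_\theta,B_\theta)=(A_oL,B_oL),\ L=1+l_1s+\dots+l_ds^d\}=\{\theta_o+Kl: l\in\mathbb R^d\}.$$

This defines the $n\times d$ matrix $K$, whose range is denoted by $\mathcal K$.

The instruments are $z(k)=\sum_{i\ge0}\hat f_iu(k-i)\in\mathbb R^n$, where the filter may be estimated from the data. We require the following properties:

1. $\sup_i\varrho^{-i}\|\hat f_i-f_i\|=O_p(N^{-1/2})$ for some $\varrho\in(0,1)$, where $(f_i)$ is the impulse response of a fixed stable rational filter.
2. The signal $z_\star(k)=\sum_if_iu(k-i)$ has covariance $\Sigma\succ0$, and $\Xi=\mathbb E[z_\star(k)x'(k)]$ has rank $n-d$.

By (2), this is the largest possible rank, and $\ker\Xi=\mathcal K$. Hence $\operatorname{dist}(\theta,\mathcal C)$, $\|\Xi(\theta-\theta_o)\|$ and $\|A_\theta B_o-A_oB_\theta\|$ are equivalent up to constants.

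Let $M=[g,-G]=\frac1N\sum_kz(k)w'(k)$ and $m(\theta)=M\bar\theta=g-G\theta$. For $\lambda\in\mathbb R^n$ and $D=\operatorname{diag}(\lambda_j^2)$, the multi-ridge IV estimate is

$$\hat\theta(\lambda)=\arg\min_\theta\ \|m(\theta)\|^2+\theta'D\theta .$$

It is characterized by

$$G'm(\theta)=D\theta. \tag{3}$$

We write $S=G'G+D$ and $R=GS^{-1}G'$, so that $0\preceq R\preceq I$.

### 2.3 Multi-fold cross-validation

The pairs $(z(k),w(k))$ are split uniformly at random, independently of the data, into $Q\ge2$ folds of size $N_V=N/Q$. The number $Q$ may depend on $N$. Subscripts $q$ and $\setminus q$ on $M,G,m$ denote averages over fold $q$ and over its complement, and $\operatorname{ave}$ denotes the average over $q$. With $\hat\theta^{(\setminus q)}(\lambda)$ computed from $M_{\setminus q}$, the criterion of Maroni et al. (2024), multiplied by $2/Q$, is

$$E(\lambda)=\operatorname{ave}\big\|m_q\big(\hat\theta^{(\setminus q)}(\lambda)\big)\big\|^2 .$$

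Its infimum need not be attained. We take any measurable $\lambda^\star$ with $E(\lambda^\star)\le\inf E+o_p(1/N)$, and study $\theta^\star=\hat\theta(\lambda^\star)$. The model error is

$$\operatorname{err}(\theta)=\sup_{|s|=1}|B_\theta/A_\theta-B_o/A_o|$$

if $A_\theta$ is stable, and $+\infty$ otherwise.

Throughout, $C$ and $1/c$ denote positive $O_p(1)$ quantities that do not depend on $\lambda$ or $q$, and may change from line to line. Inequalities are asserted on events whose probability tends to one. The symbol $\Rightarrow$ denotes convergence in distribution.

## 3. ASYMPTOTIC BEHAVIOUR

Put $\tau=Q/N$ and $W_q=(M_q-M)/\sqrt\tau$. Since $\operatorname{ave}W_q=0$, every $\theta$ satisfies

$$\operatorname{ave}\|m_q(\theta)\|^2=\|m(\theta)\|^2+\tau\hat V(\theta),\qquad \hat V(\theta)=\operatorname{ave}\|W_q\bar\theta\|^2 . \tag{4}$$

The term $\hat V$ estimates $V(\theta)=\operatorname{tr}\operatorname{Cov}(z_\star w'\bar\theta)$. By (2),

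$$V(\theta)=\kappa\|A_\theta\|^2+\operatorname{tr}\operatorname{Cov}\big(z_\star x_o'(\theta-\theta_o)\big),\qquad\kappa=\sigma^2\operatorname{tr}\Sigma. \tag{5}$$

The last term vanishes on $\mathcal C$, which suggests that validation favours the denominator of least norm. We therefore define

$$L^\dagger=\arg\min\{\|A_oL\|:L(0)=1,\ \deg L\le d\},\qquad A^\dagger=A_oL^\dagger,$$

and let $\theta^\dagger$ represent $(A_oL^\dagger,B_oL^\dagger)$. With $\gamma_i=\langle A_o,s^{|i|}A_o\rangle$ and $\Gamma=[\gamma_{i-j}]_{i,j=1}^d$, the coefficients of $L^\dagger$ solve

$$\Gamma l=-[\gamma_1,\dots,\gamma_d]'. \tag{6}$$

Thus $\theta^\dagger=\theta_o$ if and only if $\gamma_1=\dots=\gamma_d=0$. This never happens if $1\le\deg A_o\le d$, because $\gamma_{\deg A_o}$ is the leading coefficient of $A_o$.

The polynomial $L^\dagger$ is the classical least-squares inverse of $A_o$, and it is known to be stable (Robinson and Treitel (1980); see also Kumaresan (1983)). We recall the argument. If $L^\dagger=(1-ps)F$, then $A^\dagger$ is orthogonal to $sA_oF$, so

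$$\|A_oF\|^2=\|A^\dagger\|^2+|p|^2\|sA_oF\|^2>|p|^2\|A_oF\|^2, \tag{7}$$

and $|p|<1$.

### 3.1 Sample moments

Let $\xi_k=z(k)w'(k)-M$. Let $W$ be a centred Gaussian matrix with the covariance of $z_\star(k)w'(k)$. Put $\bar K_0=\bar\theta_o$ and $\bar K_j=[0,K_j']'$, where $K_j$ is the $j$-th column of $K$. By (2),

$$w'(k)\bar K_j=A_o(s)e(k-j),\qquad j=0,\dots,d. \tag{8}$$

**Lemma 1.** [Full sample]

(a) We have $M=\mathbb E[z_\star w']+O_p(N^{-1/2})$ and $\frac1N\sum_k\xi_k^{\otimes2}=\mathbb EW^{\otimes2}+O_p(N^{-1/2})$. For each $p\ge1$, $\frac1N\sum_k\|\xi_k\|^p$ has a finite limit in probability.

(b) The pair $(N^{-1/2}G^{-1},\hat\theta(0))$ converges in distribution, and the limit law of $\hat\theta(0)$ has support $\mathcal C$. In particular, $\|G^{-1}\|\le C\sqrt N$ and $\|\Xi G^{-1}\|\le C$.

*Proof:* (a) By property 1 and Minkowski's inequality, $(\frac1N\sum_k\|z(k)-z_\star(k)\|^p)^{1/p}=O_p(N^{-1/2})$. By Hölder's inequality, we may therefore replace $z$ by $z_\star$. The claims follow because the signals are ergodic and polynomials in them have summable autocovariances.

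(b) For $d=0$ this follows from (a), so let $d\ge1$. By (8), replacing $z$ by $z_\star$ changes $\sqrt NM\bar K_j$ by at most

$$\sum_i\|\hat f_i-f_i\|\,\Big|N^{-1/2}\sum_ku(k-i)A_o(s)e(k-j)\Big|=O_p(N^{-1/2}).$$

The uncorrelated sums $N^{-1/2}\sum_k\varepsilon(k-i)e(k)$, $i\in\mathbb Z$, converge jointly to independent $\mathcal N(0,\sigma^2)$ variables $X_i$. For a Laurent series on the unit circle, put $\mathbb W(\sum_i\psi_is^i)=\sum_i\psi_iX_i$. Let $\Phi$ be the transfer function from $\varepsilon$ to $z_\star$. Truncating its expansion gives, jointly in $j$,

$$\sqrt NM\bar K_j\Rightarrow Z_j=\mathbb W\big(\Phi(s)A_o(1/s)s^{-j}\big).$$

Let the columns of $U$ be a basis of $\ker\Xi'$, and put $T_0=U'Z_0$ and $T=U'[Z_1,\dots,Z_d]$. The entries $\phi_1,\dots,\phi_d$ of $U'\Phi(s)A_o(1/s)$ are real rational functions, linearly independent because $\Sigma\succ0$. The entries of $[T_0,T]$ are $\mathbb W(\phi_is^{-j})$. On the finite-dimensional span of the functions $\phi_is^{-j}$, the functional $\mathbb W$ is a nondegenerate Gaussian element of the dual space.

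Take a real polynomial $L=\prod_{h=1}^d(1-p_hs)$. The square of $\det[\phi_i(p_h)]$ is a nonzero symmetric rational function of the $p_h$, hence a nonzero rational function of $l$. For a dense set of $l\in\mathbb R^d$, the $p_h$ are therefore distinct and nonzero, and $[\phi_i(p_h)]$ is defined and invertible.

For such $l$, replace $\mathbb W$ by the real functional $\psi\mapsto\sum_h\psi(p_h)$. Then $T=[\phi_i(p_h)]\,[p_h^{-j}]$ is invertible, and $T_0+Tl=0$ because $L(1/p_h)=0$. Consequently $\det T$ is a nonzero polynomial in $\mathbb W$, so $T$ is almost surely invertible. Moreover, $-T^{-1}T_0$ has support $\mathbb R^d$.

Finally, let the columns of $K_\perp$ be a basis of $\mathcal K^\perp$. Then

$$G[K_\perp,\sqrt NK]\Rightarrow[\Xi K_\perp,-Z_1,\dots,-Z_d].$$

The limit is invertible, and the last $d$ rows of its inverse are $-T^{-1}U'$. Hence $N^{-1/2}G^{-1}\Rightarrow-KT^{-1}U'$ and, jointly, $\hat\theta(0)=\theta_o+G^{-1}M\bar K_0\Rightarrow\theta_o-KT^{-1}T_0$. ■

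The next proof uses three known facts about random sampling.

- The mean of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding (1963), Theorem 4).
- Sums over a fixed number of disjoint random samples of growing size, centred and divided by the square root of the size, are jointly asymptotically Gaussian. It suffices that the population has bounded fourth moments, and that its covariance and the sampling fractions converge (see Li and Ding (2017)).
- A function of a uniform permutation of $N$ items has variance at most $N/4$ times its mean squared change when two independent uniform positions are exchanged (the spectral gap of Diaconis and Shahshahani (1981)).

**Lemma 2.** [Folds]

(a) For any sequence $Q$ and each $p\ge1$,

$$\operatorname{ave}\|W_q\|^p\le C,\quad\|\operatorname{ave}W_q^{\otimes2}-\mathbb EW^{\otimes2}\|\le CQ^{-1/2},\quad\|\operatorname{ave}W_q^{\otimes3}\|\le C(Q^{-1/2}+\sqrt\tau).$$

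(b) For fixed $Q$, the vector $(W_1,\dots,W_Q)$ converges jointly with the pair in Lemma 1(b), to a centred Gaussian limit independent of the limit of that pair. Moreover, $\|G_q^{-1}\|+\|G_{\setminus q}^{-1}\|\le C\sqrt N$.

(c) If $Q\to\infty$ and $\tau\to0$, every quadratic form $\varphi$ satisfies

$$\sqrt Q\,\big(\operatorname{ave}\varphi(W_q)-\mathbb E\varphi(W)\big)\Rightarrow\mathcal N(0,\operatorname{Var}\varphi(W)).$$

*Proof:* We condition on the data. Each $W_q$ is then a normalized sample sum from the centred population $(\xi_k)$.

(a) The first fact and the Marcinkiewicz–Zygmund inequality bound all moments of $W_q$. Its second and third moments are those of the population multiplied, respectively, by

$$\frac{N-N_V}{N-1}\qquad\text{and}\qquad\sqrt\tau\,\frac{(N-N_V)(N-2N_V)}{(N-1)(N-2)}.$$

An exchange alters at most two of the $W_q$, each by $\sqrt\tau$ times a difference of two $\xi_k$. For a polynomial $\varphi$, the mean squared change of $\operatorname{ave}\varphi(W_q)$ is thus at most $C\tau/Q^2$. By the third fact, its variance is at most $C/Q$. Lemma 1(a) completes the proof.

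(b) By the second fact, the conditional law converges to a nonrandom Gaussian law. This gives joint convergence and independence. For $G_q$ and $G_{\setminus q}$, repeat the last step of Lemma 1, with an independent centred Gaussian matrix added to $T$. The determinant is still a nonzero polynomial in Gaussian variables, as one sees by setting the added matrix to zero.

(c) Passing to subsequences, we may treat the population moments as convergent deterministic sequences. Draw the folds one at a time. When $j$ folds remain, let $\xi_*$ and $\varphi_*$ be the averages of $\xi_k$ and $\varphi(\xi_k)$ over the remaining items. The conditional mean of the next $\varphi(W_q)$ is

$$N_V\varphi(\xi_*)+\frac{(j-1)N_V}{jN_V-1}\big(\varphi_*-\varphi(\xi_*)\big).$$

The remaining items form a uniform sample of size $jN_V$. This expression therefore differs from $\frac1N\sum_k\varphi(\xi_k)$ by $O(1/j+(jN_V)^{-1/2})$ in $L^1$. These errors sum to $o(\sqrt Q)$.

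Along any sequence with $j\to\infty$, we have $\sqrt{N_V}\,\xi_*\to0$ in probability, and the conditional law of the next $W_q$ tends to that of $W$ by the second fact. Since all moments are bounded, the conditional variance of $\varphi(W_q)$ tends to $\operatorname{Var}\varphi(W)$ in $L^1$. The average conditional variance has the same limit, and Lyapunov's condition holds. The martingale central limit theorem (Hall and Heyde (1980), Corollary 3.1) now applies. By Lemma 1(a), centring at $\mathbb E\varphi(W)$ costs only $O_p(\sqrt\tau)$. ■

### 3.2 Fixed number of folds

**Proposition 1.** [Random cancellation]

Let $Q$ be fixed. Then $\theta^\star=O_p(1)$ and $\operatorname{dist}(\theta^\star,\mathcal C)=O_p(N^{-1/2})$. For every open set $\mathcal O$ that meets $\mathcal C$,

$$\liminf_{N\to\infty}\mathbb P(\theta^\star\in\mathcal O)>0 .$$

In particular, if $d\ge1$, then $\theta^\star$ is inconsistent, and $A_{\theta^\star}$ is unstable with probability bounded away from zero.

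*Proof:* Let $\chi\ge1$ be the largest $\|XY^{-1}\|$ with $X,Y$ among the matrices $G,G_q,G_{\setminus q}$. Let $\mu_0=\max_q\|m_q(\hat\theta(0))\|$. Lemmas 1 and 2(b) give $\chi\le C$ and $\mu_0\le CN^{-1/2}$.

All the affine maps $m,m_q,m_{\setminus q}$ have norm at most $\mu_0$ at $\hat\theta(0)$. Any two of them therefore satisfy

$$\|m^{(1)}(\theta)\|\le2\chi\big(\|m^{(2)}(\theta)\|+\mu_0\big)\quad\text{for all }\theta. \tag{9}$$

Given $\lambda$, choose $q$ such that $\theta_q=\hat\theta^{(\setminus q)}(\lambda)$ has $\|m_q(\theta_q)\|^2\le E(\lambda)$. The normal equations give

$$S(\hat\theta(\lambda)-\theta_q)=G'm(\theta_q)-G_{\setminus q}'m_{\setminus q}(\theta_q),$$

and hence

$$m(\hat\theta(\lambda))=(I-R)\,m(\theta_q)+R\,(G_{\setminus q}G^{-1})'m_{\setminus q}(\theta_q).$$

By (9),

$$\|G(\hat\theta(\lambda)-\hat\theta(0))\|=\|m(\hat\theta(\lambda))\|\le4\chi^2\big(\sqrt{E(\lambda)}+\mu_0\big). \tag{10}$$

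At $\lambda=0$ the training residuals vanish, so (9) yields $\sqrt{E(0)}\le2\chi\mu_0$. Therefore

$$\|G(\theta^\star-\hat\theta(0))\|\le12\chi^3\mu_0+o_p(N^{-1/2}). \tag{11}$$

It follows that $\|G(\theta^\star-\theta_o)\|\le CN^{-1/2}$, and Lemma 1(b) gives the first two claims.

Now let $\mathcal O$ contain the ball of radius $3\delta$ around $\theta_1\in\mathcal C$. Consider the event

$$\|\hat\theta(0)-\theta_1\|<\delta,\qquad\|G^{-1}\|<b\sqrt N,\qquad\max_q\|W_q\|<\delta'.$$

By Lemma 1(b), a large constant $b$ gives the first two conditions positive probability under the limit law. By Lemma 2(b), the probability of the whole event then has a positive lower limit, for every $\delta'>0$.

On this event, $\mu_0\le\sqrt{Q/N}\,\delta'(1+\|\theta_1\|+\delta)$, and $\chi\le2$ once $\sqrt Q\,b\delta'\le1/3$. For small $\delta'$, (11) gives $\|\theta^\star-\hat\theta(0)\|\le\delta+o_p(1)$, which proves the claim on $\mathcal O$. For instability, choose $\theta_1$ whose factor $L$ vanishes inside the unit disc. ■

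By Lemma 2(b), each validation loss has a unique minimizer with probability tending to one, even when $d\ge1$. The hypothesis of Proposition 4 of Maroni et al. (2024) must therefore be read as a condition on the *limiting* loss, which forces $d=0$.

### 3.3 Growing number of folds

Identity (4) evaluates all folds at the same $\theta$, whereas $E$ does not. Since $G$ can be nearly singular and the penalties can have unrelated scales, the difference must be bounded uniformly in $\lambda$. For $\theta=\hat\theta(\lambda)$, write

$$m=m(\theta),\quad\mu=\|m\|,\quad\beta=N^{-1/2}\|\bar\theta\|,\quad\omega=(\|S^{-1}\|/N)^{1/2}\le C .$$

**Lemma 3.** [Uniform expansion]

Let $Q\to\infty$ and $\Delta(\lambda)=E(\lambda)-\mu^2-\tau\hat V(\theta)$. For all $\lambda$,

$$-\tfrac12\mu^2-C\Omega\le\Delta\le C(\mu^2+\Omega),\qquad\Omega=(1+\omega\tau\sqrt N)\,\beta(\mu+\beta). \tag{12}$$

If $Q=O(\sqrt N)$, then $N\Delta$ is a quadratic form in $(\sqrt Nm,\bar\theta)$ whose coefficients depend on $\lambda$ only through $R$. They are bounded by $C$ and are $C$-Lipschitz in $R$.

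*Proof:* Define $P_q$ by $G_q=(I+\sqrt QP_q)G$. Put $v_q=N^{-1/2}W_q\bar\theta$ and $\eta=\sqrt Q/(Q-1)$. Both $P_q$ and $v_q$ are linear in $W_q$, with $\|P_q\|\le C\|W_q\|$ and $\|v_q\|\le\beta\|W_q\|$. Furthermore,

$$G_{\setminus q}=(I-\eta P_q)G,\qquad m_{\setminus q}(\theta)=m-\eta v_q,\qquad m_q(\theta)=m+\sqrt Qv_q .$$

Let $Y_q=(I-\eta P_q)'(I-\eta P_q)-I$. Lemma 2(a) gives $\max_q\|W_q\|\le CQ^{1/4}$, so $\|Y_q\|\le3\eta\|P_q\|\le1/2$ for all $q$.

Subtract (3) from the normal equations of the fold estimate, and multiply by $GS^{-1}$:

$$(I+RY_q)\,G\big(\hat\theta^{(\setminus q)}-\theta\big)=-\eta R\,(P_q'm+v_q-\eta P_q'v_q).$$

The validation residual is therefore $m+\sqrt Qv_q+\zeta_q$, where

$$\begin{aligned}\zeta_q&=\eta(I+\sqrt QP_q)(I+RY_q)^{-1}R\,(P_q'm+v_q-\eta P_q'v_q)\\&=P_qR\,(P_q'm+v_q)+\rho_q .\end{aligned}$$

Since $\eta\sqrt Q=1+O(1/Q)$ and $(I+RY_q)^{-1}R-R=-(I+RY_q)^{-1}RY_qR$, the remainder satisfies

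$$\|\rho_q\|\le CQ^{-1/2}(1+\|W_q\|)^3(\mu+\beta). \tag{13}$$

By (4),

$$\Delta=2\operatorname{ave}m'\zeta_q+\operatorname{ave}\|\zeta_q\|^2+2\sqrt Q\operatorname{ave}v_q'\zeta_q .$$

The first two terms have modulus at most $C(\mu+\beta)^2$. Because $m'P_qRP_q'm\ge0$, their sum is at least $-C(\mu\beta+Q^{-1/2}\mu^2)$.

In the third term, $\rho_q$ contributes at most $C\beta(\mu+\beta)$ in modulus. What remains is $2\sqrt Q\operatorname{ave}v_q'P_qR(P_q'm+v_q)$, the average of a cubic form in $W_q$ whose coefficients do not depend on $q$. Since $N^{-1/2}\|G^{-1}R\|\le\omega$, these coefficients are at most $C\sqrt Q\,\omega\beta(\mu+\beta)$. The third-moment bound of Lemma 2(a), with $\sqrt{Q\tau}=\tau\sqrt N$, gives (12).

The expression for $\zeta_q$ is linear in $(m,\bar\theta)$ and is defined for all matrices with $\|R\|\le1$. Its derivative in $R$ has the same decomposition, with a remainder that also obeys (13). Repeating the bounds in modulus, with $C$ in place of $\omega$, proves the last claim. ■

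Let $r=N^{-1/2}+\tau$ and $E^\dagger=\tau\hat V(\theta^\dagger)$. Let $\Pi=\operatorname{diag}(I_{n_a},0)$, so that $\|A_\theta\|^2=1+\theta'\Pi\theta$. Optimality of $\theta^\dagger$ on $\mathcal C$ means that $\Pi\theta^\dagger=\Xi'\nu$ for some $\nu$ in the range of $\Xi$. If $A_o\ne1$, then $A^\dagger\neq1$ and $\nu\ne0$.

**Lemma 4.** [Bounds on the criterion]

Let $Q\to\infty$. For every $\lambda$, with $h=\hat\theta(\lambda)-\theta^\dagger$ and $a=\|\Xi h\|$,

$$E(\lambda)-E^\dagger\ge\Big(\frac18-C\frac{r^2}{\tau}\Big)a^2+c\tau\|h\|^2-Cr(a+N^{-1/2}). \tag{14}$$

For $D=t\Pi$, uniformly in $N^{-1/2}\le t\le r$,

$$E(\lambda)-E^\dagger\le-\kappa\|\nu\|^2\tau t+C(t^2+rN^{-1/2}). \tag{15}$$

*Proof:* Put $J(h)=\|A_\theta\|^2-\|A^\dagger\|^2=2\nu'\Xi h+h'\Pi h$. The map $\Pi$ is injective on $\mathcal K$. Together with Lemma 1(a), this gives

$$a^2+h'\Pi h\ge c\|h\|^2,\qquad\|m+\Xi h\|+\beta\le CN^{-1/2}(1+\|h\|). \tag{16}$$

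By (5) and Lemma 2(a),

$$\hat V(\theta)-\hat V(\theta^\dagger)=\kappa J(h)+V_1+V_2,\quad0\le V_1\le Ca^2,\quad|V_2|\le CQ^{-1/2}(\|h\|+\|h\|^2). \tag{17}$$

Insert (16) and (17) into the lower bound in (12). Using $\frac18a^2+\tau\kappa h'\Pi h\ge c\tau\|h\|^2$, we obtain

$$\begin{aligned}E-E^\dagger\ge{}&\tfrac18a^2+c\tau\|h\|^2-Cr(a+N^{-1/2})\\&-C\|h\|(ra+\tau Q^{-1/2})-C\|h\|^2(rN^{-1/2}+\tau Q^{-1/2}).\end{aligned}$$

The last coefficient is $o_p(\tau)$, since $rN^{-1/2}=\tau(1/Q+N^{-1/2})$. By Young's inequality, the preceding term is at most $\frac c2\tau\|h\|^2+C(r^2a^2/\tau+1/N)$ in modulus. This proves (14).

For $D=t\Pi$, the vector $h$ minimizes $\|m(\theta^\dagger+h)\|^2+tJ(h)$. Comparison with $-t\Xi^+\nu$, where $\Xi^+$ is the pseudoinverse, gives

$$\mu^2+tJ(h)\le-t^2\|\nu\|^2+Ct(N^{-1/2}+t^2). \tag{18}$$

Since $Nt\ge\sqrt N$, (16) and (18) imply $a^2+t\|h\|^2\le Ct^2$. Hence $\mu\le Ct$ and $\beta\le CN^{-1/2}$.

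The first inequality in (16) and $\|G-\Xi\|\le CN^{-1/2}$ also give $S\succeq ctI$. Thus $\omega\le C(Nt)^{-1/2}$ and $\Omega\le CrN^{-1/2}$. Likewise, $\tau|V_2|\le C\sqrt{\tau t/N}\le CrN^{-1/2}$. Bounding $J(h)$ by (18) in (17), and using the upper bound in (12), proves (15). ■

**Proposition 2.** [Selection of the least-squares inverse]

Let $Q\to\infty$ and $Q=o(N)$. Then

$$\|\theta^\star-\theta^\dagger\|=O_p\big(Q^{-1/2}+\sqrt{Q/N}\big),\qquad\operatorname{err}(\theta^\star)=O_p\big(N^{-1/2}+Q/N\big).$$

*Proof:* Here $r^2/\tau\le2(1/Q+\tau)\to0$. Combine (14) at $\lambda^\star$ with (15) at $t=N^{-1/2}$:

$$\tfrac1{16}a^2+c\tau\|h\|^2\le Cr(a+N^{-1/2}).$$

Hence $a\le Cr$ and $\|h\|\le Cr/\sqrt\tau$, which is the first claim. Since $A^\dagger$ is stable by (7), $A_{\theta^\star}$ is bounded away from zero on the closed unit disc. Therefore $\operatorname{err}(\theta^\star)\le Ca\le Cr$. ■

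The limit factor does not depend on the numerator, the input spectrum, the instruments or the noise level. It minimizes the norm of the denominator alone, rather than that of the whole parameter vector.

**Proposition 3.** [Bias from many folds]

Let $A_o\ne1$, $d\ge0$ and $Q/\sqrt N\to\infty$, with $Q=N$ allowed. Then

$$\operatorname{dist}(\theta^\star,\mathcal C)\ge c\,Q/N,\qquad\operatorname{err}(\theta^\star)\ge c\,Q/N .$$

*Proof:* Now $N^{-1/2}=o(\tau)$, so eventually $r\le2\tau$ and $r^2/\tau\le4$. In (15), take $t=\tau\min\{1,\kappa\|\nu\|^2/(2C)\}$. This gives $E(\lambda^\star)-E^\dagger\le-c\tau^2$. By (14),

$$\tau^2+\tau\|h\|^2\le C(a^2+\tau a).$$

Thus $a\ge c\tau$ and $\|h\|\le Ca/\sqrt\tau$. Since $|A_{\theta^\star}A_o|\le C(1+\|h\|)$ on the unit circle,

$$\operatorname{err}(\theta^\star)\ge\frac{ca}{1+\|h\|}\ge c\min(a,\sqrt\tau)\ge c\tau .\qquad■$$

**Corollary 1.** [Choice of the number of folds]

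Let $d\ge1$ and $A_o\ne1$. For an arbitrary sequence $Q$:

- $\operatorname{err}(\theta^\star)\to0$ in probability if and only if $Q\to\infty$ and $Q=o(N)$;
- $\operatorname{err}(\theta^\star)=O_p(N^{-1/2})$ if and only if $Q\to\infty$ and $Q=O(\sqrt N)$;
- $\theta^\star\to\theta_o$ in probability if and only if $Q\to\infty$, $Q=o(N)$ and $\gamma_1=\dots=\gamma_d=0$.

*Proof:* Sufficiency follows from Proposition 2 and (6). For necessity, apply Proposition 1 to subsequences on which $Q$ is constant. Apply Proposition 3 to subsequences on which $Q/N$ is bounded below or $Q/\sqrt N\to\infty$. The condition on the $\gamma_i$ then follows from Proposition 2 and (6). ■

### 3.4 Limit distribution

**Proposition 4.** [Fluctuations of the common factor]

Assume that:

- $d\ge1$, $Q\to\infty$ and $Q=O(\sqrt N)$;
- no entry of $\theta^\dagger$ is zero.

Then, with $n_z=(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2$,

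$$\sqrt Q\,(\theta^\star-\theta^\dagger)\Rightarrow\mathcal N\Big(0,\ \frac{\|A^\dagger\|^2}{n_z}\,K\Gamma^{-1}K'\Big). \tag{19}$$

*Proof:* We first prove (19) for the minimizer $\theta^\circ=\theta^\dagger+Kl^\circ$ of $\hat V$ on $\mathcal C$. It solves

$$\sum_j\operatorname{ave}\big[(W_q\bar K_i)'W_q\bar K_j\big]\,l_j^\circ=-\operatorname{ave}\big[(W_q\bar K_i)'W_q\bar\theta^\dagger\big],\qquad i=1,\dots,d.$$

By (2) and (8),

$$\operatorname{Cov}(W\bar K_i,W\bar K_j)=\sigma^2\gamma_{i-j}\Sigma,\qquad\operatorname{Cov}(W\bar\theta^\dagger)=\sigma^2\|A^\dagger\|^2\Sigma .$$

Also, $W\bar\theta^\dagger$ is independent of $(W\bar K_i)_{i\ge1}$, because $\langle A^\dagger,s^iA_o\rangle=0$. By Lemma 2, the matrix on the left tends to $\kappa\Gamma$, and $\sqrt Q$ times the right-hand side tends to $\mathcal N(0,\sigma^4\|A^\dagger\|^2\operatorname{tr}(\Sigma^2)\Gamma)$. This gives (19) for $\theta^\circ$.

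By Proposition 2 and its proof, $\|m(\theta^\star)\|\le CN^{-1/2}$ and

$$\theta^\star=\theta^\circ+\delta+O_p(N^{-1/2}),\qquad\delta\in\mathcal K,\quad\|\delta\|\le CQ^{-1/2}.$$

We show that $\delta=o_p(Q^{-1/2})$ by constructing competing penalties. The idea of solving (3) for the penalties, subject to sign conditions, goes back to Chamberlain and Leamer (1976); see also Červinka (2026).

*A displacement close to $\delta$.* We have $\|Gv\|\le CN^{-1/2}\|v\|$ on $\mathcal K$ and $\|Gv\|\ge c\|v\|$ on $\mathcal K^\perp$. Let $p_0$ minimize $\|Gp\|$ over $\delta+\mathcal K^\perp$. Then $G'Gp_0\in\mathcal K$, and

$$\|Gp_0\|+\|p_0-\delta\|\le CN^{-1/2}\|\delta\|,\qquad\|G'Gp_0\|\le C\|\delta\|/N .$$

Since $\Pi$ is injective on $\mathcal K$, the projection of $\mathcal K^\perp$ onto the last $n_b$ coordinates is surjective. A small perturbation of $\Pi\theta^\dagger\in\mathcal K^\perp$ therefore gives a fixed $\psi\in\mathcal K^\perp$ with $\psi_j\theta^\dagger_j>0$ for all $j$.

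Put $p_1=(G'G)^{-1}\psi$. As $\psi$ lies in the range of $\Xi'$, Lemma 1(b) gives $\|Gp_1\|\le C$ and $\|p_1\|\le C\sqrt N$. For large enough $C$, the vectors $p=p_0+C\|\delta\|p_1/N$ and $b=G'Gp$ satisfy

$$b_j\theta_j^\dagger\ge0,\qquad\|b\|\le C\|\delta\|/N,\qquad\|Gp\|+\|p-\delta\|\le CN^{-1/2}\|\delta\| .$$

*Competing penalties.* Let $D,S,R$ correspond to $\lambda^\star$. Put

$$\tilde\theta=\theta^\star-p,\qquad\tilde\lambda_j^2=(D_{jj}\theta_j^\star+b_j)/\tilde\theta_j .$$

These numbers are nonnegative, because $\theta^\star$ and $\tilde\theta$ tend to $\theta^\dagger$. By (3), $\hat\theta(\tilde\lambda)=\tilde\theta$.

Moreover, $|\tilde\lambda_j^2-D_{jj}|\le C\|\delta\|(D_{jj}+1/N)$ and $S\succeq D+cI/N$. Hence $\|S^{-1/2}(\tilde S-S)S^{-1/2}\|\le C\|\delta\|$, and $\tilde R-R\to0$ in probability. Also $\sqrt N(m(\tilde\theta)-m(\theta^\star))=\sqrt NGp\to0$. By Lemma 3, both $\Delta$ and $\mu^2$ change by $o_p(1/N)$ between $\lambda^\star$ and $\tilde\lambda$. The definition of $\lambda^\star$ then gives

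$$\hat V(\theta^\star)-\hat V(\tilde\theta)\le o_p(1/Q).$$

On the other hand, $\tilde\theta=\theta^\circ+O_p(N^{-1/2})$ and $\nabla\hat V(\theta^\circ)'\delta=0$. Expanding the quadratic $\hat V$ at $\tilde\theta$ bounds the same difference below by $c\|\delta\|^2-CN^{-1/2}\|\delta\|$. Since $(NQ)^{-1/2}=o(1/Q)$, we conclude that $\delta=o_p(Q^{-1/2})$. ■

The parameters thus fluctuate as if the sample size were $Qn_z$, where $1\le n_z\le n$, however large $N$ is.

## 4. A CONSISTENT DIFFERENTIABLE CRITERION

Ties on $\mathcal C$ should be broken in favour of low order. Counting coefficients does not suffice: for $A_o=1+s/2+s^2/4+s^3/8$ and $B_o=s$, the factor $1-s/2$ reduces the number of nonzero parameters from four to three.

Following the principle of information criteria for moment models (Andrews and Lu (2001)), we add a vanishing charge for unpenalized coefficients. Let $\ell_j$ be the lag of the $j$-th regressor, and define

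$$E_\alpha(\lambda)=E(\lambda)+\alpha_N\,\pi(\lambda),\qquad\pi(\lambda)=\sum_{j=1}^n\frac{2^{\ell_j}}{1+\lambda_j^2}.$$

The gradient is that of Maroni et al. (2024), rescaled, plus the entries $-\alpha_N2^{\ell_j+1}\lambda_j/(1+\lambda_j^2)^2$.

**Proposition 5.** [Consistency of the corrected criterion]

Assume that:

- $Q$ is fixed, $\alpha_N\to0$ and $N\alpha_N\to\infty$;
- $\hat\lambda$ minimizes $E_\alpha$ up to $O_p(1/N)$.

Then, in probability, $\hat\lambda_j\to0$ if $\theta_{o,j}\ne0$, and $|\hat\lambda_j|\to\infty$ if $\theta_{o,j}=0$. Furthermore,

$$\|\hat\theta(\hat\lambda)-\theta_o\|=O_p(N^{-1/2}+\alpha_N).$$

*Proof:* Let $\mathcal I$ be the support of $\theta_o$ and $\pi_o=\sum_{j\in\mathcal I}2^{\ell_j}$. If $\lambda$ vanishes on $\mathcal I$, comparison with $\theta_o$ bounds all training residuals by $CN^{-1/2}$. Then $E(\lambda)\le C/N$ by (9). Letting the other penalties diverge gives

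$$E(\hat\lambda)+\alpha_N\pi(\hat\lambda)\le C/N+\alpha_N\pi_o. \tag{20}$$

Write $\theta=\hat\theta(\hat\lambda)$ and $\mu=\|m(\theta)\|$. By (10), Lemma 1(b) and (3),

$$\mu^2\le C\big(E(\hat\lambda)+1/N\big),\qquad\|\Xi(\theta-\theta_o)\|\le C(\mu+N^{-1/2}),\qquad\hat\lambda_j^2|\theta_j|\le C\mu. \tag{21}$$

In particular, $\mu\to0$.

Let $\mathcal I_a$ index the output lags above $\deg A_o$, and $\mathcal I_b$ the input lags above $\deg B_o$. Every nonzero vector of $\mathcal K$ has a nonzero entry in each of these sets. Hence

$$\|\theta-\theta_o\|\le C\Big(\mu+N^{-1/2}+\sum_{j\in\mathcal J}|\theta_j|\Big)\quad\text{for }\mathcal J=\mathcal I_a\text{ and for }\mathcal J=\mathcal I_b. \tag{22}$$

Fix $\delta>0$. On the event $\|\theta-\theta_o\|\ge\delta$, (21) and (22) force one $\hat\lambda_j$ in each set to be $o_p(1)$. Then

$$\pi(\hat\lambda)\ge2^{\deg A_o+1}+2^{\deg B_o+1}-o_p(1)\ge\pi_o+4-o_p(1).$$

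By (20), this event has probability tending to zero. Thus $\theta\to\theta_o$.

Now (21) gives $\hat\lambda_j^2\le C\mu\to0$ on $\mathcal I$, and (20) forces $|\hat\lambda_j|\to\infty$ elsewhere. Inequality (20) also gives $E(\hat\lambda)\le C/N+C\alpha_N\mu$, so $\mu\le C(N^{-1/2}+\alpha_N)$. Finally, $|\theta_j|\le C\mu$ outside $\mathcal I$, and (22) yields the rate. ■

## 5. NUMERICAL EXAMPLE

Example 2 of Maroni et al. (2024) has

$$A_o=1-0.2s-0.3s^2,\qquad B_o=0.1s-1.2s^2,$$

a white Gaussian input of unit variance, Gaussian noise, and $n_a=n_b=10$. Thus $d=8$. The instruments are obtained from $x(k)$ by replacing $y$ with the simulated output of a least-squares model, which we take to have the same orders.

### 5.1 Verification of the assumptions

We check properties 1 and 2 for all but finitely many values of $\sigma^2$. Write $H=B_o/A_o=\sum_iH_is^i$. The least-squares model converges at rate $N^{-1/2}$ to the minimizer $(A_1,B_1)$ of $\|AH-B\|^2+\sigma^2\|A\|^2$.

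After $B$ is eliminated, $A_1$ minimizes $\sum_{i>10}|(AH)_i|^2+\sigma^2\|A\|^2$. Multiplication by $s$ does not decrease this squared norm, so the argument in (7) shows that $A_1$ is stable. Cauchy's estimates then give property 1.

The Sylvester determinant of the twenty polynomials $s^iA_1$, $s^iB_1$, $1\le i\le10$, is rational in $\sigma^2$. As $\sigma^2\to\infty$, it tends to $\pm H_{10}^{10}$. This limit is nonzero, since $H_2,H_3<0$ and $H_i=0.2H_{i-1}+0.3H_{i-2}$ for $i\ge3$. Outside a finite set of variances, the instrument filters therefore form a basis of $\{sF/A_1:\deg F<20\}$, and $\Sigma\succ0$.

Suppose that $\Xi v=0$. We can write $x_o'(k)v=(sF/A_o)u(k)$ with $\deg F\le11$. Then $F/A_o$ is orthogonal to $s^i/A_1$ for $0\le i<20$. By the residue theorem, $F$ vanishes at the twenty zeros of $s^{20}A_1(1/s)$, counted with multiplicity. Hence $F=0$ and $v\in\mathcal K$, which proves property 2.

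### 5.2 The selected model

With five random folds, Proposition 1 applies: the probability of an unstable model does not vanish as $N$ grows.

For $1\ll Q\ll N$, the limit follows from (6), with $\gamma_0=1.13$, $\gamma_1=-0.14$ and $\gamma_2=-0.3$. The table gives the rounded solution.

| Lag | Output part of $\theta_o$ | Output part of $\theta^\dagger$ | Input part of $\theta_o$ | Input part of $\theta^\dagger$ |
|---|---|---|---|---|
| 1 | 0.2 | 0.0003 | 0.1 | 0.100 |
| 2 | 0.3 | 0.0004 | −1.2 | −1.180 |
| 3 | 0 | 0.0006 | 0 | −0.206 |
| 4 | 0 | 0.0009 | 0 | −0.395 |
| 5 | 0 | 0.0015 | 0 | −0.140 |
| 6 | 0 | 0.0018 | 0 | −0.146 |
| 7 | 0 | 0.0039 | 0 | −0.069 |
| 8 | 0 | 0.0035 | 0 | −0.056 |
| 9 | 0 | 0.0105 | 0 | −0.028 |
| 10 | 0 | 0.0048 | 0 | −0.019 |

Cross-validation almost removes the two true autoregressive coefficients and makes all sixteen null coefficients nonzero. The limit has the exact transfer function, but its parameters are close to those of a finite impulse response model. Since no entry of $\theta^\dagger$ vanishes, Proposition 4 also applies.

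## 6. CONCLUSIONS

In an overparameterized OE model, the IV validation loss distinguishes equivalent models by the noise in their residuals. With a fixed number of folds the resulting choice is random. With a growing number it is the least-squares inverse of the true denominator, and beyond order $\sqrt N$ the folds also bias the transfer function. A smooth charge on the lags restores consistency and the intended pattern of penalties.

These results are asymptotic, and they concern global minimizers and randomly drawn folds. They do not describe gradient descent stopped after a fixed number of steps. A growing number of contiguous folds also remains open: the variance term then depends on the spectrum of the instruments, and its minimizer need not be reachable by diagonal penalties.
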